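# Zeroth-Order Negative Curvature Finding: Short Proofs from Second Moments and a Conserved Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a direction of negative curvature from function values alone. Zhang, Xiong and Gu (2022) gave an online and a deterministic method for this problem. Their analysis relies on a convergence theorem for Oja's method and a stability theorem for Chebyshev recurrences. In this paper, we give short, self-contained proofs that need neither. The online proof uses first and second moments, followed by Hoeffding's inequality for the final test. The deterministic proof uses one energy identity and one scalar recurrence. We also show that the algorithms as printed do not fully meet the printed theorems: the online method is correct but can exceed its stated query bound by a logarithmic factor, and the deterministic method can return a direction of positive curvature. After a small change to each algorithm, we obtain both theorems with their original assumptions, guarantees and query bounds.

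## 1 Introduction

A method for the nonconvex problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)$$

has to distinguish approximate local minima from saddle points. Negative curvature finding (NCF) does this at a given point $x_0$: it either reports that $\nabla^2f(x_0)\succeq-\delta I$ or returns a direction of curvature at most $-\delta/2$. Neon [3] and Neon2 [2] solve this task with gradients. Zhang, Xiong and Gu [1] adapted Neon2 to the zeroth-order (ZO) setting, where only function values are available. Their main results are the online and deterministic NCF guarantees [1, Theorems 1 and 2].

The proofs in [1], following [2], compare the algorithm with an ideal iteration that has exact Hessian-vector products. The online proof bounds the exit time from below by Azuma's inequality, and controls the distance between the two iterations by a tail bound for random recursions. It then imports growth and curvature estimates for Oja's method [4] from [2, 6] and transfers them to the actual iterate. The deterministic proof makes a similar transfer, using the stability theory of [7].

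**Table 1.** Proofs of the ZO NCF guarantees, with $\kappa=\ell/\delta$ and failure probability $p$.

| Result | Setting | Main techniques | Function queries |
|---|---|---|---|
| [1, Theorem 1] | Online | Imported Oja theorem, martingale tail bounds | $O(d\kappa^2\log^2\frac dp)$ † |
| **Theorem 1, Option I** (algorithm of [1]) | Online | Second moments | $O(d\kappa^2(\log^2d+\log\frac1p)\log\frac1p)$ |
| **Theorem 1, Option II** | Online | The same proof | $O(d\kappa^2\log\frac dp\log\frac1p)$ |
| [1, Theorem 2] | Deterministic | Imported Chebyshev stability theorem | $O(d\sqrt\kappa\log\frac dp)$ ‡ |
| **Theorem 2** | Deterministic | Energy identity | $O(d\sqrt\kappa\log\frac dp)$ |

† The printed algorithm can exceed this bound (Remark 1). ‡ The printed algorithm can return a wrong answer (Proposition 1).

A second line of work analyzes the exact Oja iteration, and we borrow several of its ideas.

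- Jain et al. [5] view the iteration as one random matrix product applied to a random vector. They bound its growth from below by Chebyshev's inequality, using fourth moments.
- Allen-Zhu and Li [6] relate this growth to the sum of the Rayleigh quotients along the path. Allen-Zhu [8] uses their bound for NCF by testing a random iterate. This is the argument closest to ours.
- Needell, Swartworth and Woodruff [9] detect negative eigenvalues through a second-moment analysis of Oja's iteration with random-direction updates.

More recently, Gu et al. [10] gave a majorization-based analysis, which Zhou [11] applied to NCF. Buzaglo et al. [12] analyzed a random step size by complex analysis. These results assume exact matrix-vector products, and the NCF bounds they give contain factors of $\log\kappa$.

This leads to the following question: *can the ZO guarantees be proved directly, without first proving that an ideal iteration finds negative curvature?*

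**Contributions.** We show that they can.

- In the online setting, one supermartingale, stopped at the exit time, bounds the curvature of the actual iterates. The ideal product is needed only to show that the exit occurs, and the variance of one of its entries suffices for this. We need no lower bound on the exit time, no martingale tail bound and no transfer of Rayleigh quotients.
- The proof covers the online algorithm of [1] unchanged. It also covers a variant with random directions and a longer step, which meets the query bound stated in [1] and improves it by a factor $\log d$ for fixed $p$.
- In the deterministic setting, we change the exit line of the algorithm of [1]. An energy identity then shows that every returned vector has negative curvature.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural. The letter $C$ denotes a fixed absolute constant; any $C\ge10^6$ works, and we have not optimized it.

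**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is twice differentiable, with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian, where $\ell,\rho>0$.

Fix $x_0\in\mathbb R^d$, $\delta\in(0,\ell]$ and $p\in(0,1/2]$. For a larger failure probability, use $p=1/2$. Put

$$H_i=\nabla^2f_i(x_0),\qquad H=\nabla^2f(x_0),\qquad \lambda=-\lambda_{\min}(H),\qquad q(z)=\frac{z^\top Hz}{\|z\|^2},$$

with $q(0)=0$. Let $u$ be a unit vector with $Hu=-\lambda u$. Assumption 1 gives $\|H_i\|\le\ell$, so $\lambda\le\ell$.

**Definition 1.** An output $v$ is *correct* if either $v=\bot$ and $H\succeq-\delta I$, or $v$ is a unit vector with $v^\top Hv\le-\delta/2$.

### 2.1 ZO Hessian-Vector Product Estimator

For a function $g$, a unit vector $\omega$ and $z\ne0$, set $\mu=\|z\|$ and

$$\Delta_g(z,\omega)=\frac{g(x_0+z+\mu\omega)-g(x_0+z-\mu\omega)-g(x_0+\mu\omega)+g(x_0-\mu\omega)}{2\mu}.$$

Set $\Delta_g(0,\omega)=0$. Given a sample $(i_j,\omega_j)_{j=1}^d$ of indices and unit vectors, define the estimator and its linearization by

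$$\mathcal H(z)=\sum_{j=1}^d\Delta_{f_{i_j}}(z,\omega_j)\,\omega_j,\qquad B=\sum_{j=1}^d\omega_j\omega_j^\top H_{i_j}.$$

Evaluating $\mathcal H(z)$ takes $4d$ queries. We consider two ways to draw the sample.

- **Option I.** The $\omega_j$ are the standard basis vectors, and all $i_j$ equal one uniformly random $i\in\{1,\dots,n\}$. This is the estimator of [1], and $B=H_i$.
- **Option II.** The $\omega_j$ are uniform on the unit sphere, the $i_j$ are uniform in $\{1,\dots,n\}$, and all are independent.

**Lemma 1.** *Under Assumption 1, for both options and every fixed $z$,*

$$\|\mathcal H(z)-Bz\|\le\rho d\|z\|^2,\qquad \mathbb EB=H,\qquad \mathbb E\|Bz\|^2\le2\ell^2\|z\|^2,\qquad \operatorname{Var}(u^\top Bz)\le\beta\ell^2\|z\|^2,$$

*where $\beta=1$ for Option I and $\beta=3/d$ for Option II.*

Option II spreads the noise over all $d$ directions. The resulting small value of $\beta$ is what allows a longer step.

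## 3 Zeroth-Order Negative Curvature Finding

In this section, we state the algorithms and their guarantees. All proofs are in the Appendix.

### 3.1 Stochastic Setting

Algorithm 1 runs Oja's iteration until it leaves a small ball, and then returns a random earlier iterate. With Option I it is Algorithm 1 of [1], with the same parameters, written in the variable $z_t=x_t-x_0$.

> **Algorithm 1: ZO-NCF-Online-Weak**
>
> 1. Set $D=100d$. Set $\eta=\frac{\delta}{C^2\ell^2\log D}$ (Option I) or $\eta=\frac{\delta}{C^2\ell^2}$ (Option II).
> 2. Set $T=\big\lceil\frac{C^2\log D}{\eta\delta}\big\rceil$, $\sigma=\frac{\eta^2\delta^3}{D^{3C}\rho}$ and $r=D^C\sigma$.
> 3. Draw $z_1=\xi$ uniformly from the sphere of radius $\sigma$.
> 4. For $t=1,\dots,T$:
>    - Draw a fresh sample and set $z_{t+1}=z_t-\eta\mathcal H(z_t)$.
>    - If $\|z_{t+1}\|\ge r$, return $z_s/\|z_s\|$ for a uniformly random $s\in\{1,\dots,t\}$.
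> 5. Return $\bot$.

**Lemma 2.** *Under Assumption 1, if $\lambda\ge\delta$, then for either option, with probability at least $0.95$, Algorithm 1 returns a unit vector $v$ with $q(v)\le-7\lambda/8$.*

The reason is that $\log\|z_t\|$ grows by about $-\eta q(z_t)$ per step on average, and this rate is at most $\eta\lambda$. The iteration leaves the ball almost as quickly as the maximal rate allows. Hence most iterates must have $q(z_t)$ close to $-\lambda$.

Algorithm 2 repeats this procedure and tests each candidate. It is Algorithm 2 of [1] with the unspecified constants fixed.

> **Algorithm 2: ZO-NCF-Online**
>
> 1. Set $J=\lceil\log(2/p)\rceil$ and $m=\lceil512(\ell/\delta)^2\log(4J/p)\rceil$.
> 2. Repeat $J$ times:
>    - Run Algorithm 1. If it returns $\bot$, go to the next round.
>    - Call its output $v$, and set $v'=\frac{\delta}{16d\rho}v$.
>    - Average $v'^\top\mathcal H(v')/\|v'\|^2$ over $m$ fresh Option I samples. If the average is at most $-3\delta/4$, return $v$.
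> 3. Return $\bot$.

**Theorem 1.** *Under Assumption 1, for either option in Algorithm 1, the output of Algorithm 2 is correct with probability at least $1-p$. The number of function queries is*

$$\textbf{Option I: }\ O\Big(\frac{d\ell^2}{\delta^2}\Big(\log^2d+\log\frac1p\Big)\log\frac1p\Big);\qquad \textbf{Option II: }\ O\Big(\frac{d\ell^2}{\delta^2}\log\frac dp\,\log\frac1p\Big).$$

*In particular, Option II meets the bound $O(d\ell^2\delta^{-2}\log^2(d/p))$ of [1, Theorem 1].*

**Remark 1.** For fixed $p$, the Option I bound agrees with the one stated in [1]. No proof can give that bound for the unchanged algorithm for all $p$. If every $f_i$ is zero, then all $\Theta(\log(1/p))$ rounds run for $T$ iterations. At $p=1/d$ this takes $\Theta(d\ell^2\delta^{-2}\log^3d)$ queries.

### 3.2 Deterministic Setting

Here a query evaluates $f$ itself, and $\mathcal H$ denotes the Option I estimator with $f$ in place of $f_i$. Put

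$$M=\Big(1-\frac{3\delta}{4\ell}\Big)I-\frac H\ell,\qquad \mathcal M(y)=\Big(1-\frac{3\delta}{4\ell}\Big)y-\frac{\mathcal H(y)}{\ell}.$$

> **Algorithm 3: ZO-NCF-Deterministic**
>
> 1. Set $T=\big\lceil C^2\sqrt{\ell/\delta}\,\log(d/p)\big\rceil$ and $\sigma=(d/p)^{-2C}\frac{\delta}{T^4\rho}$.
> 2. Set $y_0=0$, and draw $y_1=\xi$ uniformly from the sphere of radius $\sigma$.
> 3. For $t=1,\dots,T$:
>    - Set $y_{t+1}=2\mathcal M(y_t)-y_{t-1}$ and $z_t=y_{t+1}-\mathcal M(y_t)$.
>    - If $\|z_t\|\ge10\sigma$, return $y_t/\|y_t\|$.
> 4. Return $\bot$.

This differs from Algorithm 3 of [1] only in the exit line. The original waits until $\|z_t\|\ge(d/p)^C\sigma$ and returns $z_t/\|z_t\|$. Some change is necessary, because the components of $z_t$ with positive curvature do not decay.

**Proposition 1.** *For every constant $C\ge1$, there is a quadratic instance with $d=2$ and $p=1/2$ on which the algorithm with the original exit line is incorrect with probability at least $2/3$.*

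With the new exit line, we obtain the guarantee and query bound of [1, Theorem 2].

**Theorem 2.** *Under Assumption 1, every vector $v$ returned by Algorithm 3 is a unit vector with $v^\top Hv\le-3\delta/4$. If $\lambda\ge\delta$, a vector is returned with probability at least $1-p$. Thus the output is correct with probability at least $1-p$. The number of function queries is*

$$O\Big(d\sqrt{\frac\ell\delta}\,\log\frac dp\Big).$$

The proof uses the classical quadratic invariant of the linear Störmer–Verlet scheme (see [13]). For Chebyshev polynomials, this invariant is Pell's identity $\mathcal T_t(x)^2+(1-x^2)\,\mathcal U_{t-1}(x)^2=1$. Dividing it by $1+x$ turns its second term into the curvature we want to bound.

## 4 Applications of Zeroth-Order Negative Curvature Finding

The analyses of ZO-SGD, ZO-GD, ZO-SCSG and ZO-SPIDER in [1, Theorems 3–6] use the NCF routines only through their correctness and query counts. Algorithms 2 and 3 can therefore be substituted in those methods. The stochastic bounds there are stated up to logarithmic factors, so either option may be used. We do not revisit the analyses of these outer loops.

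## 5 Conclusion

We proved the online and deterministic ZO NCF guarantees by reading the curvature from the actual iterates, through a supermartingale in one case and an energy in the other. We leave open whether the online bound can be reduced to $O(d\ell^2\delta^{-2}\log(d/p))$ by an equally short argument.

# Appendix

## A Auxiliary Lemmas

We use three standard facts about a uniformly random unit vector $\omega\in\mathbb R^d$. For every fixed unit vector $w$ and every $c>0$,

$$\mathbb E\,\omega\omega^\top=\frac Id,\qquad \mathbb E(w^\top\omega)^4=\frac3{d(d+2)},\qquad \Pr\big(|w^\top\omega|<c\big)\le c\sqrt d.\tag{1}$$

The last is immediate for $d\le2$. For $d\ge3$, it holds because the density of $w^\top\omega$ is at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt d/2$.

**Proof of Lemma 1.** By the fundamental theorem of calculus,

$$\Delta_{f_i}(z,\omega)=\frac12\int_{-1}^1\!\int_0^1\omega^\top\nabla^2f_i(x_0+sz+t\mu\omega)\,z\,ds\,dt .$$

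The Hessian in the integrand is within $\rho(s+|t|)\|z\|$ of $H_i$. Hence $|\Delta_{f_i}(z,\omega)-\omega^\top H_iz|\le\rho\|z\|^2$, and summing over the $d$ directions gives the first claim.

For Option I, the other claims follow from $B=H_i$. For Option II, $Bz$ is a sum of $d$ independent copies of $(\omega^\top H_iz)\,\omega$. By (1) and Cauchy–Schwarz, $\mathbb EB=H$ and

$$\mathbb E\|Bz\|^2\le\|Hz\|^2+d\,\mathbb E(\omega^\top H_iz)^2\le2\ell^2\|z\|^2,$$

$$\operatorname{Var}(u^\top Bz)\le d\,\mathbb E\big[(u^\top\omega)^2(\omega^\top H_iz)^2\big]\le\frac3d\,\ell^2\|z\|^2.\qquad\square$$

## B Proofs for Zeroth-Order Negative Curvature Finding

### B.1 Online Setting

**Proof of Lemma 2.** Put

$$L=\log D,\qquad a=1+\eta\lambda,\qquad h=8\eta^2\ell^2,\qquad N=\Big\lceil\frac{(C+3)L}{\eta\lambda}\Big\rceil .$$

Since $\lambda\ge\delta$, $\eta\lambda\le\eta\ell\le C^{-2}$ and $\log a\ge\eta\lambda(1-\eta\lambda)$, we have

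$$\eta\lambda N\le(C+4)L,\qquad N\le T,\qquad a^N\ge D^{C+2},\qquad hN\le\begin{cases}16/C&\text{(Option I)},\\ 16L/C&\text{(Option II)}.\end{cases}\tag{2}$$

In both cases $hN\le L$.

Draw the samples of all $T$ iterations in advance, and let $B_t$ be the matrix of the $t$-th sample. Let $\tau$ be the iteration at which the algorithm returns a vector, with $\tau=\infty$ if it returns $\bot$. Up to iteration $\tau$, define $e_t$ by

$$z_{t+1}=(I-\eta B_t)z_t+e_t.$$

After iteration $\tau$, continue this recursion with $e_t=0$. For $t\le\tau$ we have $\|z_t\|<r$, and Lemma 1 gives $\|e_t\|\le\eta\rho d\|z_t\|^2$. Moreover $\eta\rho d\,r^2=d(\eta\delta)^3D^{-C}\sigma$. So for every $t\le T$,

$$\|e_t\|\le\eta\delta D^{-4}\sigma\qquad\text{and}\qquad\|e_t\|\le\eta^2\ell^2\|z_t\|.\tag{3}$$

Let $\mathcal F_t$ be generated by $\xi$ and the first $t$ samples. Expanding the square gives

$$\|z_{t+1}\|^2\le\|z_t\|^2-2\eta z_t^\top B_tz_t+2\|z_t\|\|e_t\|+2\eta^2\|B_tz_t\|^2+2\|e_t\|^2.$$

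By Lemma 1 and (3),

$$\mathbb E\big[\|z_{t+1}\|^2\,\big|\,\mathcal F_{t-1}\big]\le\big(1-2\eta q(z_t)+h\big)\|z_t\|^2.\tag{4}$$

Let $P_{t,s}=(I-\eta B_t)\cdots(I-\eta B_{s+1})$, with $P_{t,t}=I$, and let $P=P_{N,0}$. The factor in (4) is at most $a^2e^h$, since $q\ge-\lambda$. Iterating the same computation without the error term gives, for every bounded $\mathcal F_s$-measurable vector $w$,

$$\mathbb E\|P_{t,s}w\|^2\le(a^2e^h)^{t-s}\,\mathbb E\|w\|^2.\tag{5}$$

*Step 1: the product $P$ is large.* Since $u^\top(I-\eta H)=au^\top$, the sequence $Y_t=a^{-t}u^\top P_{t,0}u$ is a martingale with $Y_0=1$. Its increments are $-\eta a^{-t}u^\top(B_t-H)P_{t-1,0}u$. By Lemma 1 and (5),

$$\operatorname{Var}Y_N\le\beta\eta^2\ell^2\sum_{t=0}^{N-1}e^{ht}\le\frac\beta8\big(e^{hN}-1\big)\le\frac{600}C .$$

The last inequality follows from (2). For Option I we use $e^{16/C}-1\le32/C$. For Option II we use $D^{16/C}-1\le16D/C$ and $\beta D=300$. By Chebyshev's inequality, with probability at least $0.99$,

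$$\|P\|\ge a^NY_N\ge a^N/2.$$

*Step 2: the algorithm exits by iteration $N$.* The vector $\xi$ is independent of $P$. Applying (1) to a top right singular vector of $P$ gives $\|P\xi\|\ge\|P\|\sigma/D$ with probability at least $0.99$.

Next, $z_{N+1}-P\xi=\sum_{t=1}^NP_{N,t}e_t$. By (3), (5) and $\sum_{t=1}^Na^{N-t}\le a^N/(\eta\lambda)$,

$$\mathbb E\|z_{N+1}-P\xi\|\le\frac{a^N}{\eta\lambda}\cdot e^{hN/2}\cdot\eta\delta D^{-4}\sigma\le a^ND^{-3}\sigma .$$

By Markov's inequality, this distance is at most $a^ND^{-2}\sigma$ with probability at least $0.99$. When the three events so far all hold,

$$\|z_{N+1}\|\ge a^N\sigma\Big(\frac1{2D}-\frac1{D^2}\Big)\ge a^ND^{-2}\sigma\ge r.$$

Hence $\Pr(\tau\le N)\ge0.97$.

*Step 3: a fast exit forces negative curvature.* By (4) and $1+x\le e^x$,

$$X_t=\frac{\|z_{t+1}\|^2}{\sigma^2}\exp\Big(2\eta\sum_{s=1}^tq(z_s)-ht\Big)$$

is a nonnegative supermartingale with $X_0=1$. So $\mathbb EX_{\min(\tau,N)}\le1$. By Markov's inequality and Step 2, with probability at least $0.96$ we have both $\tau\le N$ and $X_\tau\le D$.

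On this event, take logarithms in $X_\tau\le D$. Since $\|z_{\tau+1}\|\ge D^C\sigma$ and $h\tau\le L$, we get $\eta\sum_{s\le\tau}q(z_s)\le-(C-1)L$. Thus, by (2),

$$\frac1\tau\sum_{s=1}^\tau\big(q(z_s)+\lambda\big)\le\lambda-\frac{(C-1)L}{\eta N}\le\frac{5\lambda}{C+4}.$$

Every summand is nonnegative, so at most a fraction $40/C\le0.01$ of them exceed $\lambda/8$. None of these $z_s$ is zero, because zero is a fixed point of the iteration. The random index $s$ therefore gives a unit vector of curvature at most $-7\lambda/8$ with total probability at least $0.95$. $\square$

**Proof of Theorem 1.** For the analysis, run all $J$ rounds. Condition on a candidate $v$. By Lemma 1, each of the $m$ terms in its test is within $\rho d\|v'\|=\delta/16$ of the corresponding $v^\top H_iv$. The latter are independent, lie in $[-\ell,\ell]$ and have mean $q(v)$. By Hoeffding's inequality, their average differs from $q(v)$ by more than $\delta/16$ with probability at most

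$$2\exp\Big(-\frac{m\delta^2}{512\ell^2}\Big)\le\frac p{2J}.$$

So with probability at least $1-p/2$, all tests are accurate to within $\delta/8$. In that case every accepted vector has $q(v)\le-5\delta/8$, and every candidate with $q(v)\le-7\delta/8$ passes its test.

If $\lambda<\delta$, the output $\bot$ is also correct. If $\lambda\ge\delta$, Lemma 2 supplies a candidate with $q(v)\le-7\delta/8$, except with probability $20^{-J}\le p/2$. This proves correctness.

The algorithm makes at most $4dJ(T+m)$ queries. Here $J=O(\log\frac1p)$ and $m=O(\ell^2\delta^{-2}\log\frac1p)$. Also $T=O(\ell^2\delta^{-2}\log^2D)$ for Option I and $T=O(\ell^2\delta^{-2}\log D)$ for Option II. These give the stated bounds. $\square$

### B.2 Deterministic Setting

**Proof of Theorem 2.** The algorithm makes at most $4dT$ queries. Put $e_s=\mathcal M(y_s)-My_s$. Then

$$y_{s+1}+y_{s-1}=2My_s+2e_s,\qquad z_s=\tfrac12(y_{s+1}-y_{s-1})=My_s-y_{s-1}+e_s.\tag{6}$$

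Suppose iteration $t\le T$ is reached. Then $\|z_s\|<10\sigma$ for $s<t$, so (6) and induction give $\|y_s\|\le10\sigma s$ for $s\le t$. By Lemma 1 and the choice of $\sigma$,

$$\sum_{s=1}^t\|e_s\|\le T\cdot\frac{\rho d}{\ell}(10\sigma T)^2\le100d\,(d/p)^{-2C}\sigma\le\frac{p\sigma}{100d}.\tag{7}$$

*Step 1: an exit certifies negative curvature.* The eigenvalues of $M$ lie in $[-3/4,2]$. So $W=(I+M)^{-1}$ commutes with $M$ and satisfies $\frac13I\preceq W\preceq4I$. Using the inner product $\langle x,y\rangle_W=x^\top Wy$, define

$$Q_s=\|y_s\|_W^2-2\langle y_s,My_{s-1}\rangle_W+\|y_{s-1}\|_W^2 .$$

Completing the square and using $W(I-M^2)=I-M$ gives

$$Q_s=\|z_s-e_s\|_W^2+y_s^\top(I-M)y_s.$$

Also $Q_1=\|\xi\|_W^2\le4\sigma^2$, and by (6),

$$Q_{s+1}-Q_s=\langle y_{s+1}-y_{s-1},\ y_{s+1}+y_{s-1}-2My_s\rangle_W=4\langle z_s,e_s\rangle_W .$$

By (7), $Q_t\le4\sigma^2+16\cdot10\sigma\cdot\sigma/100<6\sigma^2$. If the algorithm exits at iteration $t$, then $\|z_t-e_t\|\ge9\sigma$, and so

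$$\frac1\ell\,y_t^\top\Big(H+\frac{3\delta}4I\Big)y_t=y_t^\top(I-M)y_t<6\sigma^2-\frac{(9\sigma)^2}3<0 .$$

Hence $y_t\ne0$ and $q(y_t)<-3\delta/4$.

*Step 2: negative curvature forces an exit.* Let $\lambda\ge\delta$. Then $Mu=(\cosh\theta)u$ for some $\theta>0$ with $\cosh\theta\ge1+\delta/(4\ell)$. It follows that $e^\theta\ge1+\sqrt{\delta/(2\ell)}$, and so $\theta\ge\frac13\sqrt{\delta/\ell}$.

By (1), with probability at least $1-p$ we have $|u^\top\xi|\ge p\sigma/d$. Suppose this holds and iteration $T$ is reached. For $\alpha_s=u^\top y_s$, the recurrence (6) factors as

$$\alpha_{s+1}-e^{\mp\theta}\alpha_s=e^{\pm\theta}\big(\alpha_s-e^{\mp\theta}\alpha_{s-1}\big)+2u^\top e_s .$$

Unroll this for both signs and average the results:

$$u^\top(z_T+e_T)=\alpha_{T+1}-\alpha_T\cosh\theta=\cosh(T\theta)\,u^\top\xi+2\sum_{s=1}^T\cosh\big((T-s)\theta\big)\,u^\top e_s .$$

By (7),

$$\|z_T\|\ge\cosh(T\theta)\Big(|u^\top\xi|-3\sum_{s=1}^T\|e_s\|\Big)\ge\frac12\Big(\frac dp\Big)^{C^2/3}\cdot\frac{p\sigma}{2d}\ge10\sigma .$$

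So the algorithm returns a vector by iteration $T$. $\square$

## C Proof of Proposition 1

Take $d=2$, $p=1/2$ and $\ell=\rho=1$. The original exit radius is then $r=4^C\sigma$. Let $0<\delta<16^{-C}/512$ and

$$f(x)=\tfrac12x^\top Hx,\qquad H=\operatorname{diag}\Big(-2\delta,\ \frac12-\frac{3\delta}4\Big).$$

Since $\lambda=2\delta$, the output $\bot$ is incorrect.

The estimator is exact on quadratics, and $M=\operatorname{diag}(\cosh\theta,\frac12)$ with $\cosh\theta=1+5\delta/4$. Solving (6) with $e_s=0$ gives

$$z_t=\big(\xi_1\cosh(t\theta),\ \xi_2\cos(t\pi/3)\big).$$

The first coordinate grows by a factor of at most $e^\theta\le2$ per step. At the exit, its absolute value is therefore at most $2r$.

For every integer $t$ we have $|\cos(t\pi/3)|\ge1/2$. With probability $2/3$ we have $|\xi_2|\ge\sigma/2$. On this event, at any exit,

$$z_t^\top Hz_t\ge-2\delta(2r)^2+\frac14\Big(\frac\sigma4\Big)^2=\sigma^2\Big(\frac1{64}-8\cdot16^C\delta\Big)>0.$$

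So with probability at least $2/3$, the output is either $\bot$ or a direction of positive curvature, and both are incorrect. $\square$
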